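\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{Approximating Expected Rewards of Slowly Changing Markov Chains with a Nearly Optimal Number of Stationary Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies the expected discounted reward of a finite state Markov chain whose transition matrices change slowly, in the sense that their $j$th differences in time have norm at most $\epsilon^j$ for $1\le j\le s$. Zheng, Honnappa and Glynn showed that, for a fixed discount rate $\alpha$, three linear systems of stationary form give an error of order $\epsilon^2$ times a power of $\log(1/\epsilon)$. We remove the logarithm, and then treat every rate of change. For rewards bounded by one, $\alpha\le1$ and $\delta\le1/16$, error $\delta/\alpha$ from every initial state is attained with
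\[
1+\alpha^{-1}\min\bigl\{1,\ \epsilon^{1/2}+\epsilon\alpha^{-1/2}+\epsilon(\alpha\delta)^{-1/s}\bigr\}
\]
stationary linear systems and matrix-vector products, up to a factor polylogarithmic in $1/(\alpha\delta)$. No ergodicity is assumed, and the count does not depend on the number of states. We also show that no procedure built from such operations can lower this count by more than a constant factor in the worst case. In particular, if $s\ge2$, $\delta$ is fixed and $\epsilon=\alpha$, so that the chain may change completely within the discounting horizon $1/\alpha$, then about $\alpha^{-1/2}$ operations are necessary and sufficient. The same bounds hold for the reward cumulated to a hitting time with uniformly exponential tails.
\end{abstract}

\section{Introduction}

Markov models of service systems, inventories and insurance portfolios often have parameters that drift with time. If the transition matrix is constant, the expected discounted reward solves a single linear system, and band structure or sparsity can make that system cheap however long the horizon is. If the matrix depends on time, the generic method is backward recursion. At discount rate $\alpha$, this takes on the order of $1/\alpha$ matrix-vector products. It is natural to ask how much of the economy of the stationary case survives when the drift is slow.

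Zheng, Honnappa and Glynn \cite{ZHG} gave a first answer. If the matrices change smoothly at rate $\epsilon$, their Theorem 1 approximates the discounted reward through three linear systems of stationary form, with error $O(\epsilon^2\log^w(1/\epsilon))$ for some $w$. Their Theorem 2 adds a second order term. These are limit theorems at fixed $\alpha$. Relative to the scale $1/\alpha$ of the reward, the first correction can be as large as $\epsilon/\alpha^2$, so the expansion is in general informative only when $\epsilon\ll\alpha^2$. This excludes the basic situation $\epsilon\approx\alpha$, in which the model changes appreciably within the horizon. In this paper we give approximations of stationary form for all $\epsilon$, and we determine up to logarithms how many linear systems they must use.

In Section 2, we show that $s(s+1)/2$ systems with a common coefficient matrix give error $O(\alpha^{-1}(\epsilon/\alpha^2)^s)$ when $s$ differences of the transition matrices are controlled. This part is elementary. Section 3 contains the main result, an approximation of any prescribed accuracy at any rate of change. Section 4 proves a lower bound that matches its cost up to logarithms. For $s\ge2$ and fixed accuracy relative to $1/\alpha$, the two bounds give the following counts of linear systems and matrix-vector products, with logarithms ignored.
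\begin{center}
\begin{tabular}{c|cccc}
rate of change & $\epsilon\le\alpha^2$ & $\alpha^2\le\epsilon\le\alpha$ & $\alpha\le\epsilon\le\alpha^{1/2}$ & $\epsilon\ge\alpha^{1/2}$\\ \hline
operations & $1$ & $\epsilon^{1/2}/\alpha$ & $\epsilon/\alpha^{3/2}$ & $1/\alpha$
\end{tabular}
\end{center}
The first column is the regime of \cite{ZHG}, and the last is the regime in which backward recursion is essentially optimal. Section 5 extends both bounds to hitting times, and Section 6 applies the upper bound to an inventory model. The lower bound is a worst case statement about the linear procedures defined in Section 3, and it requires accuracy from every initial state. The upper bound is in exact arithmetic and carries a large power of the logarithm, so it identifies an order of growth and is not a tuned numerical method.

Expansions of arbitrary order for slowly changing chains are known under irreducibility or ergodicity conditions; see Khasminskii, Yin and Zhang \cite{KYZ}, Massey and Whitt \cite{MW}, Yin and Zhang \cite{YZ}, and Truquet \cite{Tr}. Their constants depend on how fast the frozen chains mix, whereas our chains need not mix at all. The closest approach that needs no ergodicity replaces time by a random clock, so that each phase of the clock gives one stationary problem. It appears in Carr \cite{Ca} and Asmussen, Avram and Usabel \cite{AAU}. Bladt and Peralta \cite{BP} develop it for non-stationary jump processes, with a pathwise rate of essentially $n^{-1/2}$ for a clock of intensity $n$. Our method can be viewed as a clock with signed weights. Signs bring high order, but they make stability delicate: in a broad class of one-step methods, contractivity in arbitrary norms limits the order to one (Spijker \cite{Sp}). Brenner and Thom\'ee \cite{BT} analyze high order rational methods in Banach spaces for time-independent generators. We know of no earlier bounds of the kind displayed above.

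Several of our tools are borrowed. The weights are a smoothing filter of the form $1-(1-g)^L$, whose powers are studied by Diaconis and Saloff-Coste \cite{DS}. The stability proof adapts the parametrix method for difference schemes; see Widlund \cite{Wl} and Thom\'ee \cite{Th}. We also use a discrete form of Glaeser's inequality \cite{Gl}, Gaussian quasi-interpolation as in Maz'ya and Schmidt \cite{MS}, and a variant of Post--Widder inversion \cite{Wd}. The lower bound ends with the dimension count for sign patterns familiar from Dudley \cite{Du}. All the estimates that we need are proved below.

\section{Approximating Discounted Reward with One Coefficient Matrix}

Let $X=(X_n:n\ge0)$ be a Markov chain on a finite set $S$, and let $P_n$ be the transition matrix of the step from time $n$ to time $n+1$. (This is $P_{n+1}$ in \cite{ZHG}.) Functions on $S$ are column vectors with the maximum norm, and $\|A\|=\max_x\sum_y|A(x,y)|$. Empty products equal $I$. Fix a reward $r$ with $\|r\|\le1$ and a rate $\alpha>0$, and put $\beta=e^{-\alpha}$. The vectors
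\[
\nu_n=\sum_{m\ge0}\beta^mP_n\cdots P_{n+m-1}r
\]
satisfy $\nu_n=r+\beta P_n\nu_{n+1}$. If $X_0$ has law $\mu$, the expected discounted reward is $\kappa=\mu\nu_0$. A bound on $\|\hat\nu-\nu_0\|$ therefore bounds the error in $\kappa$ for all $\mu$ at once. Write $\Delta P_n=P_{n+1}-P_n$.

\begin{assumption}\label{as}
For an integer $s\ge1$ and some $\epsilon>0$, we have $\|\Delta^jP_n\|\le\epsilon^j$ for $1\le j\le s$ and $n\ge0$.
\end{assumption}

If $P_n=P(\epsilon n)$ and $P(\cdot)$ has $s$ bounded derivatives, this holds with a constant multiple of $\epsilon$. Throughout, $C$ and $c$ denote positive constants that depend only on $s$ and may change from line to line.

Set $w_{j,k}=0$ for $j>k$. For $0\le j\le k<s$, taken in increasing order of $k$ and then in decreasing order of $j$, define $w_{j,k}$ by
\begin{equation}\label{eq:w}
(I-\beta P_0)w_{j,k}=1_{\{k=0\}}r+\beta P_0w_{j+1,k}+\beta\sum_{i=1}^j\sum_{l=0}^{i+1}\binom ji\binom{i+1}l(\Delta^iP_0)\,w_{j-i+l,\,k-i}.
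\end{equation}
These are $s(s+1)/2$ systems with the coefficient matrix of the stationary problem.

\begin{theorem}\label{thm:1}
Suppose that Assumption \ref{as} holds, and let $\tau=(1-\beta)^{-1}$. Then
\[
\Bigl\|\nu_0-\sum_{k<s}w_{0,k}\Bigr\|\le C\tau(\epsilon\tau^2)^s.
\]
\end{theorem}

For $s=2$ and $R=(I-\beta P_0)^{-1}$, the approximation is $Rr+\beta^2P_0R^2(\Delta P_0)Rr$. This is the three-system formula of \cite{ZHG}, with $\Delta P_0$ in place of $\epsilon P'(0)$, and its error is $O(\epsilon^2)$. At fixed $\alpha$, smoothness of $P(\cdot)$ near $0$ is enough. Indeed, we may compose $P(\cdot)$ with a smooth map into that neighborhood which is the identity near $0$, and this changes $\nu_0$ by an amount exponentially small in $1/\epsilon$.

Theorem 1 of \cite{ZHG} also allows $P_i$ to be within $\eta=O(\epsilon^2\log^p(1/\epsilon))$ of $\tilde P+\epsilon a_i\tilde P^{(1)}$ on an initial window much longer than $\log(1/\epsilon)$, where $a_i$ is any sequence of polynomial growth. The correction is then an infinite series. With $E_i=P_i-\tilde P$, telescoping twice gives
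\[
\Bigl\|P_0\cdots P_{m-1}-\tilde P^m-\sum_{i<m}\tilde P^iE_i\tilde P^{m-1-i}\Bigr\|\le\sum_{i<j<m}\|E_i\|\,\|E_j\|.
\]
Summing against $\beta^m$ shows that the error of their formula is $O(\epsilon^2+\eta)$. So in that setting too, the only logarithm needed is the one in the hypothesis.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Leibniz's rule gives
\begin{equation}\label{eq:leib}
\Delta^j\nu_n=1_{\{j=0\}}r+\beta\sum_{i=0}^j\binom ji(\Delta^iP_n)\,\Delta^{j-i}\nu_{n+i+1}.
\end{equation}
Taking suprema over $n$ and using induction on $j$, we get $\sup_n\|\Delta^j\nu_n\|\le C\tau(\epsilon\tau)^j$ for $j\le s$. Let $e_{j,k}=\Delta^j\nu_0-\sum_{k'<k}w_{j,k'}$. We claim that
\[
\|e_{j,k}\|\le C\epsilon^k\tau^{2k+1-\min(j,k)},\qquad 0\le j,k\le s.
\]
If $j\ge k$, then $\|e_{j,k}\|=\|\Delta^j\nu_0\|\le2^{j-k}\sup_n\|\Delta^k\nu_n\|$, and the claim holds. If $j<k$, substitute $\Delta^{j-i}\nu_{i+1}=\sum_l\binom{i+1}l\Delta^{j-i+l}\nu_0$ in \eqref{eq:leib} at $n=0$, and subtract the equations \eqref{eq:w} for $w_{j,j},\dots,w_{j,k-1}$. This gives
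\[
(I-\beta P_0)e_{j,k}=\beta P_0e_{j+1,k}+\beta\sum_{i=1}^j\sum_{l=0}^{i+1}\binom ji\binom{i+1}l(\Delta^iP_0)\,e_{j-i+l,\,k-i}.
\]
By induction, upward in $k$ and downward in $j$, every term on the right has norm at most $C\epsilon^k\tau^{2k-j}$. Since $\|(I-\beta P_0)^{-1}\|=\tau$, the claim follows. Now take $j=0$ and $k=s$.
\end{proof}

\section{Approximating Discounted Reward at Every Rate of Change}

To go beyond $\epsilon\ll\alpha^2$, we let the linear systems use different transition matrices and discount factors. Let $\mathcal M$ be the real linear span of $I,P_0,P_1,\dots$. A \emph{procedure with $N\ge1$ steps} starts from $v_0=r$, solves
\begin{equation}\label{eq:proc}
M_jv_j=\sum_{i<j}M_{ji}v_i,\qquad1\le j\le N,
\end{equation}
with $M_j,M_{ji}\in\mathcal M$ and $M_j$ invertible, and returns $v_N$. The scheme \eqref{eq:w} and backward recursion are both of this form. We call a procedure \emph{elementary} if each step multiplies a linear combination of earlier vectors by $I$, by some $P_n$, or by some $(I-\gamma P_n)^{-1}$ with $0<\gamma<1$. The last operation evaluates a discounted reward for a chain with stationary transition probabilities. Put
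\[
\rho=\min\bigl\{1,\ \epsilon^{1/2}+\epsilon\alpha^{-1/2}+\epsilon(\alpha\delta)^{-1/s}\bigr\}.
\]

\begin{theorem}\label{thm:2}
Let $s\ge1$, $\epsilon>0$, $0<\alpha\le1$ and $0<\delta\le1/16$. There is an elementary procedure with
\[
N\le C\Bigl(1+\frac\rho\alpha\Bigr)\log^{17}\frac1{\alpha\delta}
\]
steps such that $\|v_N-\nu_0\|\le\delta/\alpha$ for every finite chain satisfying Assumption \ref{as} and every $r$ with $\|r\|\le1$. Its coefficients and time indices depend only on $(s,\epsilon,\alpha,\delta)$.
\end{theorem}

Each step below combines only polylogarithmically many earlier vectors. For birth-death chains, every system is tri-diagonal. Once the scalar coefficients have been tabulated, the arithmetic cost for such chains is thus $|S|(1+\rho/\alpha)$ up to logarithms.

The procedure moves backward through time in blocks of length $h$. A few stationary systems produce a weighted average of the outputs of the backward recursion after $0,1,\dots,2h$ periods (Proposition \ref{p:block}). This average is close to the output after $h$ periods, because the value is smooth in time (Proposition \ref{p:F}) and the weights have many nearly vanishing moments (Proposition \ref{p:k}). The weights take both signs, so we must also show that errors do not grow from block to block (Proposition \ref{p:stab}).

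We now turn to the proof. Put $B_n=\beta P_n$. We use only that the $B_n$ are substochastic and that
\begin{equation}\label{eq:B}
\|\Delta^jB_n\|\le\epsilon^j\quad(1\le j\le s),\qquad\|B_n\cdots B_{n+m-1}\|\le3e^{-\alpha m}\quad(n,m\ge0).
\end{equation}
The target is $\nu_0=\sum_mB_0\cdots B_{m-1}r$. Let
\[
L=\Bigl\lceil C_0\log\frac1{\alpha\delta}\Bigr\rceil,\qquad H=\Bigl\lfloor\frac1{L(\alpha+\rho)}\Bigr\rfloor,
\]
where $C_0$ is large and depends only on $s$. Until the final count, the constants $C$ do not depend on $C_0$, so we may assume that $L$ exceeds any of them.

If $H<L^{13}$, then $1/\alpha\le L^{14}(1+\rho/\alpha)$. Backward recursion over $\lceil L/\alpha\rceil$ periods has error at most $6e^{-L}/\alpha$, and this proves the theorem. So assume that $H\ge L^{13}$, which forces $\rho<1$. Define
\[
b=\lfloor H/L^{13}\rfloor,\quad\gamma=\frac b{b+1},\quad\sigma=L^4b,\quad h=L^7b,\quad J=\Bigl\lceil\frac{2L}{\alpha h}\Bigr\rceil,\quad T=Jh,\quad t_i=ih.
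\]
For large $C_0$, these choices give
\begin{equation}\label{eq:scales}
L^6h\le H\le2L^6h,\qquad\alpha H\le1,\qquad2L/\alpha\le T\le3L/\alpha,\qquad T^3\le\delta e^{L/2}.
\end{equation}
Since $\rho H\le1/L$, we also have
\begin{equation}\label{eq:small}
\epsilon H^2+T\epsilon^2H^2\le4/L,\qquad(\epsilon H)^s\le\alpha\delta/L.
\end{equation}
We will use the following bound, which is obtained by expanding the product. If all products of consecutive matrices $A_n$, including the empty one, have norm at most $K$, then
\begin{equation}\label{eq:pert}
\Bigl\|\prod_n(A_n+E_n)-\prod_nA_n\Bigr\|\le K\Bigl(\exp\Bigl(K\sum_n\|E_n\|\Bigr)-1\Bigr).
\end{equation}

The first step is to extend the sequence $B_n$ to complex times. For $i\in\mathbb Z$, let $Q_i$ be the matrix polynomial of degree less than $s$ that interpolates $n\mapsto B_n$ at the points $(\max(i,0)+a)H$, $0\le a<s$. Put
\[
\chi_i(z)=\frac1{\sqrt\pi}\int_i^{i+1}e^{-(z/H-y)^2}dy,\qquad F(z)=e^{\alpha/2}\sum_{i\in\mathbb Z}\chi_i(z)Q_i(z),
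\]
and $V(z,m)=F(z)F(z+1)\cdots F(z+m-1)$. These functions are entire in $z$, and $\sum_i\chi_i\equiv1$.

\begin{proposition}\label{p:F}
For integers $n,m\ge0$ and complex $z$ with $|z|\le H$:
\begin{itemize}
\item[i)] $\|F(n)-e^{\alpha/2}B_n\|\le C\alpha\delta/L$ and $\|F(n+z)-B_n\|\le C/H$;
\item[ii)] $\|F(n+z)-\sum_{l\in\mathcal I_n}f_{n,l}(z)B_l\|\le Ce^{-L}$, where $|\mathcal I_n|\le CL$ and the $f_{n,l}$ are entire scalar functions, real on $\mathbb R$, with $\mathcal I_n$ and $f_{n,l}$ not depending on the chain;
\item[iii)] $\|V(n+z,m)\|\le C$ whenever $n+m\le2T$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:F}]
For $1\le j\le s$, let $N_j(z)=\sum_{l<j}\binom zl\Delta^lB_n$. Repeated summation of $\Delta^jB$ gives
\begin{equation}\label{eq:newton}
\|B_{n+d}-N_j(d)\|\le(\epsilon|d|)^j\qquad\text{for integers }d\ge-n.
\end{equation}
Write $w_i=1+|i-n/H|$. The nodes of $Q_i$ lie within $Cw_iH$ of $n$, and their Lagrange polynomials are at most $Cw_i^{s-1}$ in modulus at $n+z$. Interpolation reproduces $N_j(\cdot-n)$, so $\|Q_i(n+z)-N_j(z)\|\le Cw_i^{2s}(\epsilon H)^j$. Also $|\chi_i(n+z)|\le Ce^{-w_i^2/2}$. Hence
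\begin{equation}\label{eq:FN}
\|e^{-\alpha/2}F(n+z)-N_j(z)\|\le C(\epsilon H)^j.
\end{equation}
The cases $j=s$, $z=0$ and $j=1$, together with \eqref{eq:scales} and \eqref{eq:small}, give i). Since $\|Q_i(n+z)\|\le Cw_i^{s-1}$, dropping the terms with $w_i>L$ gives ii).

If $s=1$, then iii) follows from \eqref{eq:FN}, \eqref{eq:small} and \eqref{eq:pert} with $A_n=e^{\alpha/2}B_n$. So let $s\ge2$. Add an absorbing cemetery state to make $B_n$ a stochastic matrix $\bar B_n$. This at most doubles the norms of the differences. Fix $n\ge1$ and a row $x$, and write $p(y)=\bar B_n(x,y)$ and $a(y)=\Delta\bar B_n(x,y)$. For an integer $1\le d\le n$, the entries of $\bar B_{n+d}$ and $\bar B_{n-d}$ are nonnegative. By \eqref{eq:newton} with $j=2$, we therefore have $d|a(y)|\le p(y)+e(y)$, where $e\ge0$ and $\sum_ye(y)\le4\epsilon^2d^2$. Consequently,
\begin{equation}\label{eq:weak}
\sum_{y:\,d|a(y)|\ge2p(y)}|a(y)|\le8\epsilon^2d.
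\end{equation}
Let $\xi_n(x,y)=a(y)/p(y)$ if $|a(y)|<2p(y)$, and let $\xi_n(x,y)=0$ otherwise. Taking $d=1$ gives $\sum_y|a-p\xi_n|\le8\epsilon^2$. Since $\sum_ya=0$, it also gives $|\sum_yp\xi_n|\le8\epsilon^2$. Next, apply \eqref{eq:weak} with $d=\lceil2/u\rceil$ when $u\ge2/n$, and use $\sum_y|a|\le2\epsilon$ when $u<2/n$. This yields
\[
\sum_yp\,\xi_n^2=\int_0^2\sum_{y:\,|\xi_n(x,y)|>u}|a(y)|\,du\le\frac{4\epsilon}n+32\epsilon^2\log n.
\]

Set $\xi_0=0$ and $U_n(x,y)=B_n(x,y)\xi_n(x,y)$ for $x,y\in S$. Let $\bar X$ be the chain with matrices $\bar B_i$, started from $x$ at time $n$, and let
\[
\Lambda=\prod_{i=n}^{n+m-1}\bigl(1+z\xi_i(\bar X_i,\bar X_{i+1})\bigr).
\]
Successive conditioning, $\log(2T)\le L$ and \eqref{eq:small} show that, for $n+m\le2T$,
\[
\E|\Lambda|^2\le\prod_{1\le i<2T}\Bigl(1+16\epsilon^2H+H^2\Bigl(\frac{4\epsilon}i+32\epsilon^2\log i\Bigr)\Bigr)\le C.
\]
The $(x,y)$ entry of $\prod_{i=n}^{n+m-1}(B_i+zU_i)$ is $\E[\Lambda;\bar X_{n+m}=y]$. By the Cauchy--Schwarz inequality and \eqref{eq:B}, this product has norm at most $Ce^{-\alpha m/2}$. Finally, \eqref{eq:FN} shows that $\|e^{-\alpha/2}F(i+z)-B_i-zU_i\|$ is at most $C\epsilon^2H^2$ for $i\ge1$, and at most $C\epsilon H$ for $i=0$. The sum of these bounds over $i<2T$ is at most $C$. Now iii) follows from \eqref{eq:pert} with $A_i=e^{\alpha/2}(B_i+zU_i)$.
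\end{proof}

The second step is to construct the weights. For a sequence $k$ on $\mathbb Z$, write $k_l(d)=d^lk(d)$, and let $k^{*j}$ be the $j$th convolution power.

\begin{proposition}\label{p:k}
There are a real sequence $k$ supported on $[-h,h]$ and a real polynomial $q$ of degree less than $2L^7$, depending only on $L$ and $b$, such that for $0\le j\le J$:
\begin{itemize}
\item[i)] $\|k^{*j}\|_1\le CL^2$;
\item[ii)] $|\sum_dk_l(d)-1_{\{l=0\}}|\le CL^2e^{-L}(3h)^l$ for $l\ge0$;
\item[iii)] $\|k_l*k^{*j}\|_1\le CL^4(2h)^l/(j+1)$ for $l\ge1$;
\item[iv)] $\sum_{m\ge0}|\gamma^mq(m)-k(h-m)|\,e^{m/(4\sigma)}\le e^{-L}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:k}]
Let
\[
g(z)=\exp\bigl(\sigma^2(z+z^{-1}-2)/2\bigr)=\sum_dg_dz^d,\qquad K(z)=1-(1-g(z))^L=\sum_d\tilde k(d)z^d,
\]
and let $k$ be the restriction of $\tilde k$ to $[-h,h]$. The $g_d$ form a symmetric probability distribution, and $\sum_dg_de^{2|d|/\sigma}\le2g(e^{2/\sigma})\le C$. Hence $\sum_d|\tilde k(d)|e^{2|d|/\sigma}\le C^L$. Since $h/\sigma=L^3$,
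\begin{equation}\label{eq:tail}
\sum_{|d|>h}|\tilde k(d)|e^{|d|/\sigma}\le e^{-2L}.
\end{equation}
Direct computation also gives
\begin{equation}\label{eq:g}
|g(e^{\lambda+\ii\xi})|\le e^{1-\sigma^2(1-\cos\xi)}\qquad(\xi\in\mathbb R,\ -1/\sigma\le\lambda\le1/\sigma).
\end{equation}

Write $\hat g(\xi)=g(e^{\ii\xi})$, $\hat K(\xi)=K(e^{\ii\xi})$ and $\phi=1-\hat K=(1-\hat g)^L$. For real $\xi$, both $\hat g$ and $\phi$ lie in $[0,1]$. Let $\eta=c/(L\sigma)$ with $c$ small. For real $\xi$ and complex $|\zeta|\le2\eta$, convexity gives
\[
|\hat g(\xi+\zeta)-\hat g(\xi)|\le\sum_dg_d(e^{2\eta|d|}-1)\le C\eta\sigma\le\frac1{20L}.
\]
Treating the cases $1-\hat g(\xi)\le1/4$ and $1-\hat g(\xi)>1/4$ separately, we obtain
\[
|\phi(\xi+\zeta)-\phi(\xi)|\le\phi(\xi)/2+2^{-L}.
\]
For $|\zeta|\le\eta$ and $l\ge1$, this and Cauchy's estimate give
\[
|\hat K(\xi+\zeta)|\le\exp\bigl(2^{-L}-\phi(\xi)/2\bigr),\qquad|\hat K^{(l)}(\xi+\zeta)|\le l!\,\eta^{-l}\bigl(\phi(\xi)/2+2^{-L}\bigr).
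\]
Recall that $J<2^L$. On the lines $\operatorname{Im}\xi=\pm\eta$, for $1\le j\le J$, we therefore have $|\hat K^{j-1}|\le C$ and $|\hat K^{(l)}\hat K^{j-1}|\le Cl!\,\eta^{-l}/j$. On the same lines $|\hat K|\le CL|\hat g|$, so by \eqref{eq:g} the integral of $|\hat K|$ over a period is at most $CL/\sigma$. We shift the contour of Fourier inversion to these lines and sum the resulting factor $e^{-\eta|d|}$ over $d$. Since $l!\,\eta^{-l}\le h^l$ for $l\le L$, the result is
\[
\|\tilde k^{*j}\|_1\le CL^2,\qquad\|\tilde k_l*\tilde k^{*j}\|_1\le CL^2h^l/j\qquad(1\le l\le L,\ 1\le j\le J).
\]

By \eqref{eq:tail}, $\|k_l-\tilde k_l\|_1\le l!\,\sigma^le^{-2L}\le h^le^{-2L}$ for $0\le l\le L$. The binomial theorem then gives $\|k^{*j}-\tilde k^{*j}\|_1\le CL^2e^{-L}$ for $j\le J$. This proves i), and hence $\|k_l\|_1\le CL^2h^l$ for all $l$. For $l\le L$ and $j\ge1$, part iii) follows from
\[
k_l*k^{*j}=\tilde k_l*\tilde k^{*j}+(k_l-\tilde k_l)*\tilde k^{*j}+k_l*(k^{*j}-\tilde k^{*j}).
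\]
For $l>L$ or $j=0$, it follows from $\|k_l\|_1\|k^{*j}\|_1\le CL^4h^l$ and $j+1\le2^l$. The function $\phi$ vanishes to order $2L$ at $0$, so $\sum_d\tilde k_l(d)=1_{\{l=0\}}$ for $l\le L$. This gives ii) for $l\le L$, and the bound on $\|k_l\|_1$ gives it for $l>L$.

For iv), let $M=2L^7$, so that $Mb=2h$ and $Mb^2=2\sigma^2/L$. Put
\[
D(z)=1+b(1-z)=\frac{1-\gamma z}{1-\gamma},\qquad\Psi(z)=z^hK(z)D(z)^M=\sum_m\psi_mz^m.
\]
For $z=e^{1/\sigma+\ii\xi}$,
\[
|D(z)|^2=(1+b-be^{1/\sigma})^2+2b(1+b)e^{1/\sigma}(1-\cos\xi)\le e^{-2b/\sigma}\bigl(1+Cb^2(1-\cos\xi)\bigr).
\]
By \eqref{eq:g}, $|K(z)|\le C^Le^{-\sigma^2(1-\cos\xi)}$ on this circle. It follows that $|\Psi(z)|\le C^Le^{h/\sigma-Mb/\sigma}=C^Le^{-L^3}$, and so $|\psi_m|\le C^Le^{-L^3-m/\sigma}$.

Split $\Psi=\Psi_-+\Psi_+$ into negative and nonnegative powers. The coefficient of $z^m$ in $z^hK=\Psi_-D^{-M}+\Psi_+D^{-M}$ is $\tilde k(h-m)$. For $m\ge0$, the coefficient of $z^m$ in $\Psi_-D^{-M}$ is
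\[
(1-\gamma)^M\sum_{i\ge1}\psi_{-i}\binom{m+i+M-1}{M-1}\gamma^{m+i}=:\gamma^mq(m),
\]
and $q$ is a polynomial of degree less than $M$. Now use the submultiplicative norm $\sum_{m\ge0}|f_m|e^{m/(4\sigma)}$ on power series $\sum_mf_mz^m$. The norm of $\Psi_+$ is at most $C^L\sigma e^{-L^3}$. The series $D^{-M}$ has positive coefficients, so its norm is $D(e^{1/(4\sigma)})^{-M}\le e^{Mb/(3\sigma)}=e^{2L^3/3}$. Since $\sigma\le T\le e^L$, the norm of $\Psi_+D^{-M}$ is at most $e^{-2L}$. By \eqref{eq:tail}, replacing $\tilde k$ by $k$ costs at most another $e^{-2L}$.
\end{proof}

We can now define the block maps. For $0\le i<J$, $t=t_{i+1}$ and a vector $v$, let
\begin{equation}\label{eq:block}
y_0=v,\qquad y_m=e^{-\alpha(t-m)/2}r+F(t-m)y_{m-1},\qquad\Phi_i(v)=\sum_{m=0}^{2h}k(h-m)y_m.
\end{equation}
The map $\Phi_i$ is affine, and its linear part is $A_i=\sum_dk(d)V(t_i+d,h-d)$. The third step is the stability estimate.

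\begin{proposition}\label{p:stab}
If $i,j\ge0$ and $i+j\le J$, then $\|A_i\cdots A_{i+j-1}\|\le CL^2$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:stab}]
We compare the product with
\[
W_{i,j}=\sum_dk^{*j}(d)V(t_i,jh-d).
\]
Here $W_{i,0}=I$, and $\|W_{i,j}\|\le CL^2$ by Propositions \ref{p:F} iii) and \ref{p:k} i). For $i+j<J$, let $R_{i,j}=A_iW_{i+1,j}-W_{i,j+1}$. With $m=(j+1)h-d-d'$, we have $V(t_i+d,h-d)V(t_{i+1},jh-d')=V(t_i+d,m)$. Therefore
\[
R_{i,j}=\sum_{d,d'}k(d)k^{*j}(d')\bigl[V(t_i+d,m)-V(t_i,m)\bigr].
\]
Expand $V(t_i+z,m)=\sum_lV_l(m)z^l$. Since $t_i+m\le2T$, Cauchy's estimate gives $\|V_l(m)\|\le CH^{-l}$. Collecting the terms with $d+d'=a$, we find that
\[
R_{i,j}=\sum_{l\ge1}\sum_a(k_l*k^{*j})(a)\,V_l\bigl((j+1)h-a\bigr).
\]
By Proposition \ref{p:k} iii) and \eqref{eq:scales}, $\|R_{i,j}\|\le CL^4(h/H)/(j+1)\le CL^{-2}/(j+1)$. Telescoping gives
\[
A_i\cdots A_{i+j-1}=W_{i,j}+\sum_{a=0}^{j-1}A_i\cdots A_{i+a-1}\,R_{i+a,\,j-a-1}.
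\]
Let $\Gamma$ be the largest of the finitely many norms in the statement. Then
\[
\Gamma\le CL^2+CL^{-2}(1+\log J)\Gamma\le CL^2+\Gamma/2,
\]
which proves the result.
\end{proof}

The fourth step evaluates a block by stationary systems.

\begin{proposition}\label{p:block}
From $r$ and $v$, at most $CL^9$ elementary steps produce a vector $\tilde\Phi_i(v)$ with
\[
\|\tilde\Phi_i(v)-\Phi_i(v)\|\le CTe^{-L}(\|v\|+T).
\]
The coefficients and time indices used do not depend on the chain, on $r$ or on $v$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:block}]
Let $t=t_{i+1}$. By Proposition \ref{p:F}, the function $\sum_lf_{t,l}(z)B_l-B_t$ has norm at most $C/H$ on $|z|\le H$. Let $G(m)$ be its Taylor polynomial of degree $L$, evaluated at $z=-m$. Then $G(m)=\sum_lp_l(m)B_l$, with at most $CL$ real polynomials $p_l$ of degree at most $L$. Cauchy's estimate gives
\[
\|G(m)\|\le\frac CHe^{Lm/H}\quad(m\ge0),\qquad\|F(t-m)-B_t-G(m)\|\le Ce^{-L}\quad(0\le m\le2h).
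\]
Set $y^0_m=0$ for all $m$. For $1\le j\le L$, define
\[
y^j_0=v,\qquad y^j_m=e^{-\alpha(t-m)/2}r+B_ty^j_{m-1}+G(m)y^{j-1}_{m-1}.
\]
Let $\mathcal E_j=\max_{m\le2h}\|y_m-y^j_m\|$. Proposition \ref{p:F} iii) gives $\mathcal E_0\le C(\|v\|+h)$. Subtracting the two recursions and using $\|B_t\|\le1$, we get
\[
\mathcal E_j\le C(h/H)\mathcal E_{j-1}+Che^{-L}\mathcal E_0.
\]
Since $Ch/H\le1/3$, it follows that $\mathcal E_L\le Che^{-L}(\|v\|+h)$.

For all $m\ge0$, the numbers $Y^j_m=\max_{m'\le m}\|y^j_{m'}\|$ satisfy
\[
Y^j_m\le\|v\|+me^{m/H}+C(m/H)e^{Lm/H}Y^{j-1}_m.
\]
Since $H\ge L^9\sigma$, iterating gives, for $j\le L$,
\[
Y^j_m\le(\|v\|+me^{m/H})e^{CL^2m/H}\le C(\|v\|+\sigma)e^{m/(4\sigma)}.
\]
As $\gamma e^{1/(4\sigma)}<1$, the series $Z_j(f)=\sum_{m\ge0}\gamma^mf(m)y^j_m$ converges for every polynomial $f$. We take $\tilde\Phi_i(v)=Z_L(q)$. By Proposition \ref{p:k} i) and iv), its error is at most $Ce^{-L}(\|v\|+\sigma)+CL^2\mathcal E_L$, which is within the stated bound.

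It remains to compute $Z_L(q)$. Write $f^+(m)=f(m+1)$ and $c_f=\sum_{m\ge1}\gamma^mf(m)e^{-\alpha(t-m)/2}$. Summing the recursion for $y^j$ gives
\[
(I-\gamma B_t)Z_j(f)=f(0)v+c_fr+\gamma B_tZ_j(f^+-f)+\gamma\sum_lB_lZ_{j-1}\bigl((p_lf)^+\bigr).
\]
Here $Z_0=0$, and $f^+-f$ has lower degree than $f$. We solve this system for each monomial $f$ of degree less than $2L^7+(L-j)L$, in increasing order of $j$ and then of degree. By linearity in $f$, the right side is always available. There are at most $3L^8$ systems, and each needs at most $CL$ multiplications.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Set $\hat u_J=0$ and $\hat u_i=\tilde\Phi_i(\hat u_{i+1})$ for $i=J-1,\dots,0$, and return $\hat u_0$. By \eqref{eq:scales}, $J\le CL^8(1+\rho/\alpha)$. The procedure thus has at most $CL^{17}(1+\rho/\alpha)$ steps.

To bound its error, consider the entire function
\[
u(z)=\sum_{m<T}e^{-\alpha(z+m)/2}V(z,m)r.
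\]
By Proposition \ref{p:F} i) and \eqref{eq:pert}, $\|V(0,m)-e^{\alpha m/2}B_0\cdots B_{m-1}\|\le Cm\alpha\delta/L$ for $m\le T$. Hence
\begin{equation}\label{eq:u0}
\|u(0)-\nu_0\|\le\frac{C\delta}{\alpha L}+\frac{Ce^{-2L}}\alpha\le\frac\delta{2\alpha}.
\end{equation}
By Proposition \ref{p:F} iii), $\|u(n+z)\|\le CTe^{-\alpha n/2}$ for $0\le n\le T$ and $|z|\le H$. In particular, $\|u(T)\|\le CTe^{-L}$. Moreover,
\[
u(z)=e^{-\alpha z/2}r+F(z)u(z+1)-e^{-\alpha(z+T)/2}V(z,T)r,
\]
and the last term has norm at most $Ce^{-L}$ at integers $z\in[-h,T]$. So if \eqref{eq:block} is started from $v=u(t_{i+1})$, then $\|y_m-u(t_{i+1}-m)\|\le Che^{-L}$ for $m\le2h$. Expanding $u$ around $t_i$ and using Proposition \ref{p:k} ii), we also get
\[
\Bigl\|\sum_dk(d)u(t_i+d)-u(t_i)\Bigr\|\le CTL^2e^{-L}\sum_{l\ge0}(3h/H)^l.
\]
These two bounds give $\|\Phi_i(u(t_{i+1}))-u(t_i)\|\le CL^2Te^{-L}$.

Let $x_i=\hat u_i-u(t_i)$ and $x^*=\max_i\|x_i\|$. The last bound and Proposition \ref{p:block} show that
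\[
\|x_i-A_ix_{i+1}\|\le CTe^{-L}(x^*+T),\qquad\|x_J\|\le CTe^{-L}.
\]
Proposition \ref{p:stab} and $L^2J\le T$ now give $x^*\le CT^2e^{-L}(x^*+T)$. Since $T^3\le\delta e^{L/2}$, we conclude that $x^*\le\delta/2$. Together with \eqref{eq:u0}, this proves the theorem.
\end{proof}

\section{A Lower Bound on the Number of Linear Systems}

We show next that each term in $\rho$ is needed. The bound applies to all procedures of the form \eqref{eq:proc}. Their coefficients may be chosen with full knowledge of the chain, and their matrices may include arbitrary averages and differences of the $P_n$.

\begin{theorem}\label{thm:3}
Let $s\ge1$, $\epsilon>0$, $0<\alpha\le1$ and $0<\delta\le1/16$. There are a finite chain satisfying Assumption \ref{as} and a reward with $\|r\|\le1$ for which every procedure with $\|v_N-\nu_0\|\le\delta/\alpha$ has
\[
N\ge c\Bigl(1+\frac\rho\alpha\Bigr).
\]
\end{theorem}

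In particular, $N\ge c\,\epsilon^{1/2}/\alpha$ when $\epsilon\le1$. The restriction $\epsilon=O(\alpha^2)$ implicit in \cite{ZHG} is therefore shared by every procedure of bounded length. The second difference also matters: at $\epsilon=\alpha$ and fixed $\delta$, the count is of order $1/\alpha$ for $s=1$, and about $\alpha^{-1/2}$ for $s\ge2$.

The proof uses chains that can detect the time at which they were started. Put $m=\lfloor1/\alpha\rfloor$, so that $m\ge1/(2\alpha)$.

\begin{proposition}\label{p:dim}
Let $w\ge1$ be an integer and let $M=\lfloor m/w\rfloor$. Suppose that a finite chain satisfying Assumption \ref{as} has, for each $\omega\in\{-1,1\}^M$, a state $x_\omega$ with $r(x_\omega)=0$ and
\begin{equation}\label{eq:signs}
\omega_i\,\beta^{iw}\nu_{iw}(x_\omega)>\delta/\alpha,\qquad1\le i\le M.
\end{equation}
Then the chain can be enlarged, preserving Assumption \ref{as}, so that every procedure with error at most $\delta/\alpha$ has $N\ge M$.
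\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:dim}]
Write $(\omega,0)$ for $x_\omega$, and add states $(\omega,a)$, $1\le a\le m$, with reward zero. At all times, let $(\omega,a)$ move to $(\omega,a-1)$. Then $\nu_0(\omega,a)=\beta^a\nu_a(x_\omega)$.

For each $A\in\mathcal M$, there are scalars $\lambda,\lambda'$ such that
\[
(Av)(\omega,a)=\lambda v(\omega,a)+\lambda'v(\omega,a-1)\qquad\text{for all }\omega\text{ and }1\le a\le m.
\]
No transition enters $(\omega,m)$, so the corresponding column of $A$ is $\lambda$ times a unit vector. Hence $\lambda\ne0$ if $A$ is invertible. Since $v_0(\omega,a)=0$, induction on $j$ and $a$ in \eqref{eq:proc} shows that $v_j(\omega,a)$ is a linear combination of $v_1(\omega,0),\dots,v_j(\omega,0)$, with coefficients that do not depend on $\omega$.

The vectors $(v_N(\omega,iw):1\le i\le M)$ therefore lie in one subspace of $\mathbb R^M$ of dimension at most $N$. By \eqref{eq:signs}, the vector indexed by $\omega$ has strictly the signs $\omega$. If $N<M$, take $y\ne0$ orthogonal to the subspace, and choose $\omega$ with $\omega_iy_i=|y_i|$ for all $i$. The inner product of $y$ with the vector indexed by $\omega$ is then positive, a contradiction.
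\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
We give three constructions. In each, there are two absorbing states with rewards $+1$ and $-1$, and all other states have reward zero. The chain started from $x_\omega$ at time $a=iw\le m$ is absorbed, if at all, by time $2m$. From then on it collects a reward which, discounted to time $0$, has size at least $e^{-2}/\alpha$.

In the first two constructions, the chain draws $m$ random symbols and stores them in its state, along with $\omega$. On the last draw it forms an estimate $\hat\imath$ of $i$ and moves to the absorbing state with reward $\omega_{\hat\imath}$. If $\hat\imath=i$ with probability at least $3/4$, then the left side of \eqref{eq:signs} is at least $e^{-2}/(2\alpha)>1/(16\alpha)$, as required.

\emph{First construction, for $\epsilon\le\alpha$.} At time $n$, toss a coin with success probability $f(n)=(1-e^{-\epsilon n})/2$. Since $|\Delta^jf|\le\epsilon^j/2$, Assumption \ref{as} holds. On $[0,2m]$ we have $f\le\epsilon m$ and $f'\ge\epsilon/15$. The number of successes thus has standard deviation at most $m\sqrt\epsilon$, and its means for different $i$ differ by at least $m\epsilon w/15$. Take $w=\lceil61/\sqrt\epsilon\rceil$. By Chebyshev's inequality, choosing the nearest mean identifies $i$ with probability at least $3/4$.

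\emph{Second construction, for $\epsilon\ge\alpha$.} Let $\lambda=\min(\epsilon,\sqrt\alpha/12)$ and
\[
\Theta(a)=(\cos\lambda a,\ \sin\lambda a,\ \cos\alpha a,\ \sin\alpha a).
\]
The symbols are the vectors $\pm e_1,\dots,\pm e_4$ of $\mathbb R^4$. If $l$ symbols are stored at time $n$, draw $\pm e_k$ with probability $(1\pm\Theta_k(n-l))/8$. Assumption \ref{as} holds because $\lambda,\alpha\le\epsilon$. Starting at time $a$, the symbols are independent with mean $\Theta(a)/4$. Four times their average is therefore within Euclidean distance $8/\sqrt m$ of $\Theta(a)$ with probability at least $3/4$.

Take $w=\lceil40\sqrt\alpha/\lambda\rceil$, and suppose that $w\le|a-a'|\le m$. If $|a-a'|\le\pi/\lambda$, the first two coordinates give $|\Theta(a)-\Theta(a')|\ge2\lambda w/\pi$. Otherwise the last two give $|\Theta(a)-\Theta(a')|\ge2\alpha/\lambda$. In both cases the distance is at least $24\sqrt\alpha>16/\sqrt m$. So the nearest point $\Theta(iw)$ identifies $i$ with probability at least $3/4$.

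\emph{Third construction.} Let $\eta=16\delta/m\le1/m$ and $w=\lceil C_1\eta^{1/s}/\epsilon\rceil$, where $C_1\ge1$ is large and depends only on $s$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\psi(0)=1$, and put
\[
\phi_\pm(a)=\eta\sum_{i:\,\omega_i=\pm1}\psi(a/w-i).
\]
The state records $\omega$ and a counter $l$, with $l=0$ at $x_\omega$. If $l<m$ at time $n$, the chain moves to the absorbing state with reward $\pm1$ with probability $\phi_\pm(n-l)$, and otherwise increases $l$ by one. When $l=m$, it stays where it is. For $1\le j\le s$, the $j$th differences of the transition matrices have norm at most $C\eta w^{-j}\le\epsilon^j$. Starting at time $iw$, the chain can be absorbed only with reward $\omega_i$, and this happens with probability $1-(1-\eta)^m\ge8\delta$. Since $8e^{-2}>1$, \eqref{eq:signs} holds.

The three values of $w$ are at most $C\max(1,1/x)$, where $x$ is respectively $\epsilon^{1/2}$, $\epsilon\alpha^{-1/2}$ and $\epsilon(\alpha\delta)^{-1/s}$. The larger of the first two values of $x$ is the first when $\epsilon\le\alpha$, and the second when $\epsilon\ge\alpha$. So one of the available constructions has $w\le C/\rho$. Proposition \ref{p:dim} gives $N\ge\max(1,\lfloor m/w\rfloor)\ge c(1+\rho/\alpha)$.
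\end{proof}

\section{Extension to Reward Cumulated to a Hitting Time}

Let $S_0\subset S$ and $\mathcal T=\inf\{n\ge0:X_n\notin S_0\}$. Define $B_n(x,y)=1_{\{x\in S_0\}}P_n(x,y)$. The expected reward up to and including time $\mathcal T$ is
\[
\nu^{\mathcal T}(x)=\E\Bigl[\sum_{j=0}^{\mathcal T}r(X_j)\Bigm|X_0=x\Bigr]=\sum_{m\ge0}(B_0\cdots B_{m-1}r)(x).
\]
In this section, procedures are defined with $B_n$ in place of $P_n$. The role of the discount rate is played by a number $\alpha$ such that
\begin{equation}\label{eq:exit}
\mathbb P(X_n,\dots,X_{n+m-1}\in S_0\mid X_n=x)\le3e^{-\alpha m}\qquad(n,m\ge0,\ x\in S).
\end{equation}
The uniform contraction hypothesis of Theorem 3 in \cite{ZHG} implies \eqref{eq:exit} for some $\alpha>0$.

\begin{theorem}\label{thm:4}
For finite chains satisfying Assumption \ref{as} and \eqref{eq:exit}, Theorems \ref{thm:2} and \ref{thm:3} hold with $\nu^{\mathcal T}$ in place of $\nu_0$.
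\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:4}]
The matrices $B_n$ are substochastic and satisfy \eqref{eq:B}. This is all that the proof of Theorem \ref{thm:2} uses.

For the lower bound, take the chain of Theorem \ref{thm:3}, and let $S_0$ be its state space. At each step, send it with probability $1-\beta$ to a new absorbing state with reward zero. Assumption \ref{as} is preserved, \eqref{eq:exit} holds because $\beta^{m-1}\le3e^{-\alpha m}$, and $\nu^{\mathcal T}=\nu_0$ on $S_0$. On the states $(\omega,a)$ with $a\ge1$, every $B_n$ acts as $\beta$ times the shift. The proof of Proposition \ref{p:dim} therefore applies unchanged.
\end{proof}

\section{An Inventory Example}

The numerical example of \cite{ZHG} is a finite inventory chain in which the next state is a fixed function of the current state and of a Poisson demand. The demand in period $n$ has mean $\lambda+\epsilon n$. The $j$th derivative of the Poisson mass function with respect to its mean is, up to sign, its $j$th backward difference, and so has $\ell^1$ norm at most $2^j$. Assumption \ref{as} therefore holds for every $s$, with $2\epsilon$ in place of $\epsilon$, whatever the reorder policy and the storage capacity.

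Scale the reward so that $\|r\|\le1$. For fixed $\alpha$, Theorem \ref{thm:1} gives error $O(\epsilon^s)$ from $s(s+1)/2$ linear systems. Now let $\epsilon=\alpha\downarrow0$, so that mean demand changes by one unit over the discounting horizon. The bound of Theorem \ref{thm:1} is then of no use. For any fixed $a>0$, however, we may apply Theorem \ref{thm:2} with $\delta=\alpha^{a+1}$ and $s\ge2a+4$. It gives absolute error $\alpha^a$ from $O(\alpha^{-1/2}\log^{17}(1/\alpha))$ stationary systems and matrix-vector products, with a constant depending only on $a$.

\end{document}
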